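# On the Error of Cavity Approximations on a Single Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the error of the cavity approximation CA[k], at every order $k$, on a typical sample of the Ising ferromagnet and of the $\pm J$ spin glass on a random $d$-regular graph. Let $a=-\log_{d-1}\tanh\beta$. Throughout the paramagnetic phase of both models, the error on the energy per link is $N^{-1-ka+o(1)}$, and the $r$-th largest link error is $(rN^k)^{-a}N^{o(1)}$ for $r\le N^{1-\epsilon}$. Each order therefore gains a factor $N^{-a}$, rather than the expected $1/N$. In the spin glass $a<1$ on a whole interval of paramagnetic temperatures, and there the conjectured bound $O(1/N^{k+1})$ is false for every $k\ge1$.

## I. Introduction

The cavity approximations of Montanari and Rizzo [1] form a recursive sequence of corrections to Belief Propagation (BP). Rizzo, Wemmenhove and Kappen [2] implemented them by clamping spins, and argued that on random graphs CA[k] has error $O(1/N^{k+1})$. They tested this for $N\le120$. In the spin glass they averaged the logarithm of the error, and found deviations which they expected to vanish with growing $N$.

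The argument for that law weighs small subgraphs with $k+1$ loops by their probability. For $k\ge1$, however, a typical sample contains no such subgraph, and the algorithm is meant to run on one sample. This raises two questions:

1. How large is the error of CA[k] on a typical sample?
2. How is it distributed over the links?

We answer both, with matching upper and lower exponents. The smallest connected subgraphs with $k+1$ loops that actually occur have about $k\log_{d-1}N$ links, and each link costs a factor $\tanh\beta$. We prove that the total error is of this size, $N^{-ka}$, up to the critical temperature of either model. The theorem is stated in Section VI.

## II. The Cavity Approximation: definitions

Let $G$ be a uniform simple $d$-regular graph on $N$ nodes, $d\ge3$, with no external field. The couplings $J_e$ are all $+1$ (ferromagnet, $q=1$) or independent uniform signs (spin glass, $q=2$). Put

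$$b=d-1,\qquad t=\tanh\beta,\qquad \theta=t^q,\qquad L=\log_bN,\qquad a=-\log_b t .$$

We fix $\beta>0$ in the paramagnetic phase $b\theta<1$, that is, $a>1/q$.

We write $|H|$ for the number of links of $H$, and $J^H=\prod_{e\in H}J_e$. The number of *loops* is the cyclomatic number. "Whp" means with probability tending to one.

Consider a system with weight $\prod_ie^{h_i\sigma_i}\prod_{ij}(1+t_{ij}\sigma_i\sigma_j)$. The cavity distribution of node $i$ is described by magnetizations $M^{(i)}_j$, $j\in\partial i$, and connected correlations $C^{(i)}_S$, $S\subset\partial i$, $|S|\ge2$. Let $E_i$ be the linear functional on functions of $\sigma_{\partial i}$ with these cumulants, and let

$$[f]_{i\setminus j}=\frac1{D_{i\setminus j}}\,E_i\sum_{\sigma_i}f\,e^{h_i\sigma_i}\prod_{l\in\partial i\setminus j}(1+t_{il}\sigma_i\sigma_l),$$

where $D_{i\setminus j}$ normalizes. Define $[f]_i$ likewise, with all neighbours in the product. The cavity equations $[\sigma_j]_{i\setminus j}=[\sigma_j]_{j\setminus i}$ can be written

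$$M^{(i)}_j=\Phi^{(i)}_j:=[\sigma_j]_{j\setminus i}-\big([\sigma_j]_{i\setminus j}-M^{(i)}_j\big).\tag{1}$$

CA[k] is the following procedure [2, Sections III–IV].

1. Set $C^{(i)}_S=0$ for $|S|>k+1$.
2. For $2\le|S|\le k+1$, remove $i$ and build a law for $\sigma_S$ by the chain rule, in the order of the labels. Each conditional magnetization is computed by CA[k−1] with the preceding spins clamped. Let $C^{(i)}_S$ be the joint cumulant of this law.
3. Solve (1). Output the magnetizations $[\sigma_i]_i$ and the link correlations $[\sigma_i\sigma_j]_i$, $i<j$.

Thus CA[0] is BP. The recursion consists of $N^{O(1)}$ *calls*, each specified by its order and a bounded set of removed or clamped nodes. Fields come only from clamping, so we replace $e^{h_i\sigma_i}$ by $\prod_u(1+t_{ui}\sigma_u\sigma_i)$, the product being over clamped neighbours.

To specify which solution is meant, put $t_e=J_es$. At $s=0$ the solution of every call is unique. We call CA[k] *regular* if these solutions continue along $0\le s\le t$ with nonzero denominators and with invertible Jacobians $1-\partial\Phi/\partial M$. The continuation is then unique, and its value at $s=t$ is the output. The error on a link $e=ij$ is

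$$\Delta_e=[\sigma_i\sigma_j]_i-\langle\sigma_i\sigma_j\rangle .$$

## III. Estimating the weight of a diagram

A *quantity* is one of the following objects in some call: an $M$, a $C$, an output, the reciprocal of a denominator, or an entry of $(1-\partial\Phi/\partial M)^{-1}$. Its *roots* are the nodes that index it, together with the nodes removed or clamped in its call.

We write $X(K)$ for the value of $X$ when the algorithm runs on a subgraph $K$. It is set to zero if $K$ lacks a link that indexes $X$, such as $ij$ for $M_j^{(i)}$, or $ij$ with $j\in S$ for $C_S^{(i)}$.

By the implicit function theorem, quantities are analytic functions of the weights $(t_e)$ near zero. We prove the following identities there, and they persist under analytic continuation.

**Lemma 1.** Let $X$ be a quantity of order $k$.

(a) $X$ depends only on those components of the system of its call that contain its indices. Also $C^{(i)}_S=0$ if $S$ meets two components of that system deprived of $i$.

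(b) A link not indexing $X$ may be deleted if its weight is zero, or if it ends in a leaf that is not a root.

(c) Let $v_{-r},\dots,v_r$, with $r=2k+2$, be a path of distinct non-root nodes of degree two. Then the two links at $v_0$ may be replaced by one link carrying the product of their weights.

(d) [1] CA[k] is exact on a component with at most $k$ loops.

*Proof.* We use induction on $k$.

(a) Clamping in one component does not affect the magnetizations of order $k-1$ in another. So the chain-rule law factorizes, mixed cumulants vanish, and (1) decouples.

(b) If $t_{ij}=0$, then $M^{(i)}_j$ and the $C_S^{(i)}$ with $j\in S$ enter only the equation for $M_j^{(i)}$, and symmetrically at $j$.

Now let $v$ be a non-root leaf attached to $i$. If $i$ is removed or clamped, use (a). Otherwise (a) gives $\Phi_v^{(i)}\equiv0$, so the factor $1+t_{iv}\sigma_i\sigma_v$ drops out at $i$. Moreover $M_i^{(v)}$ enters only its own equation.

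In both cases the remaining cumulants are unchanged, by induction.

(c) At a node $i$ with no field and only two neighbours $j,l$,

$$[\sigma_j]_{i\setminus j}=M_j^{(i)},\qquad[\sigma_i]_{i\setminus j}=t_{il}M_l^{(i)}.\tag{2}$$

Hence the cumulants at $v_{-r+1},\dots,v_{r-1}$ do not enter (1). The other cumulants come from magnetizations with no root among $v_{-r+2},\dots,v_{r-2}$, and induction applies to these. Eliminating the four unknowns on the links at $v_0$ by (2) gives the equations of the shorter graph.

The eliminations in (b) and (c) are triangular, so they also preserve the remaining entries of the inverse Jacobian.

(d) Suppose $S$ lies in one component after the removal of $i$. That component has at most $k+1-|S|$ loops. Hence $|S|\le k+1$, and CA[k−1] is exact there when $|S|\ge2$. With (a), all cumulants are exact, so the true cavity magnetizations solve (1). ∎

Define the weight of a subgraph $H$ by inclusion–exclusion:

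$$\widehat X(H)=\sum_{K\subset H}(-1)^{|H\setminus K|}X(K),\qquad\text{so that}\qquad X(K)=\sum_{H\subset K}\widehat X(H).$$

An *$R$-diagram* is a subgraph whose leaves all lie in $R$. It is *rooted* if each component meets $R$. A *core* is a connected nonempty subgraph without leaves. Cutting an $R$-diagram with $c$ loops at $R$ and at its branch nodes gives at most $3c+2|R|$ paths or cycles, called *segments*.

Let $R$ be the set of roots of $X$. By (a) and (b), any $K$ can be pruned to a rooted $R$-diagram without changing $X(K)$, and $\widehat X$ vanishes except on such diagrams.

**Lemma 2.** Fix bounds on the order, the number of roots and the number of loops. There are $n_0$ and $C$ with the following property. Let $H$ be a rooted $R$-diagram with degrees at most $d$, in which every core of at most $n_0$ links is a cycle. Then, for all signs, $X(H)$ continues analytically along $0\le s\le t$. Moreover $\widehat X(H)$ is a sum of at most $C$ terms $J^Fx(s)$, where $F\subset H$, the function $x$ does not depend on the signs, and

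$$|x(s)|\le Ct^{2|H|-|F|},\qquad|x'(s)|\le C(1+|H|)\,t^{2|H|-|F|}.\tag{3}$$

*Proof.* Otherwise take counterexamples with $n_0,C\to\infty$. Along a subsequence the segments are joined in a fixed pattern, and each has constant or diverging length. By (c), contract the middle part $P$ of each diverging segment to one link of weight $z_P=J^Ps^{|P|}$. The reduced graph has bounded size. We may therefore assume that it is fixed, together with the order of its labels and the quantity $X$.

At $z=0$ its components are bounded subgraphs of $H$, so each has at most one loop. Give the uncontracted links any weights in $\{0,\pm s\}$. Appendix A shows that all calls are then regular. By the implicit function theorem, $X$ is analytic in $(s,z)$ near $[0,t]\times\{0\}$. Since $z_P\to0$, this gives the continuation.

The weight $\widehat X(H)$ is an alternating sum of such functions, and it vanishes whenever some $z_P=0$. Expand it in the signs of the uncontracted links, and split it into parts odd or even in each $z_P$. An odd part is divisible by $z_P$, and an even part by $z_P^2$. The number of uncontracted links is bounded, so (3) follows. This is a contradiction. ∎

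The same proof applies to the exact link correlations. It also applies, on a connected $H$, to $1/Z$, where

$$Z(K)=\sum_{F\subset K\text{ even}}\ \prod_{e\in F}t_e$$

is the normalized partition function. Indeed, these functions satisfy (b) and (c) and are analytic for all weights in $(-1,1)$.

## IV. Perturbative expansion on a given sample

### A. Counting diagrams

We count in the configuration model. It is simple with probability bounded below, so statements holding whp transfer to $G$ [3].

An *ear* is a non-backtracking walk along new links that starts in the current subgraph and stops at the first node already visited. It adds one loop. A core can be built by ears from any of its nodes, or from any core inside it.

Suppose that at most $n=O(L)$ links are involved in all. An ear of length $\ell$ has $O(n^2)$ choices of end half-edges and at most $(Ndb)^{\ell-1}$ choices of interior. It is present with conditional probability $(1+o(1))(dN)^{-\ell}$. Hence the expected number of ways to add $j$ ears of total length $n'$ is at most

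$$(Cn^3/N)^j\,b^{n'}.\tag{4}$$

**Lemma 3.** Fix an integer $A$. Whp the following hold, uniformly in $n\le AL$ and in sets $R$ of bounded size.

(a) For each fixed $c\ge0$, at most $b^nN^{-c+o(1)}$ cores have $n$ links and more than $c$ loops. In particular, cores with $n$ links have at most $A+1$ loops, and are cycles if $n\le L/2$.

(b) Every subgraph with $n$ links has $o(L)$ loops.

(c) There are at most $b^nN^{o(1)}$ $R$-diagrams with $n$ links. Each contains at most $N^{o(1)}$ $R$-diagrams.

(d) For fixed $\lambda<1/b$, we have $\sum_{F\subset G\text{ even}}\lambda^{|F|}\le N^{o(1)}$.

*Proof.* Part (a) follows from (4), with $N$ starting nodes, and Markov's inequality.

Let $\Lambda=\sum\lambda^{|H|}$, summed over all cycles and all cores with at most $AL$ links. The expected number of $n$-cycles is

$$\frac{b^n}{2n}\prod_{i=1}^n\frac{d(N-i+1)}{dN-2i+1}\le b^n .$$

Together with (4), this shows that $\Lambda$ has bounded mean. So $\Lambda\le\log L$ whp.

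An even subgraph is a union of link-disjoint cycles, so the sum in (d) is at most $e^\Lambda$.

If $\kappa$ disjoint cycles have total length at most $AL$, then $L^{\kappa/2}\lambda^{AL}\le e^{\sqrt L\Lambda}$. Hence $\kappa=o(L)$, and (b) follows from (a).

For (c), the rooted components consist of boundedly many segments. Each can be traced as a non-backtracking walk from a root or from an earlier segment. So there are at most $L^{O(1)}b^{n'}$ choices with $n'$ links. The unrooted components, with $n''$ links, have at most $\lambda^{-n''}e^\Lambda$ choices, and $\lambda$ is arbitrarily close to $1/b$. Finally, a subdiagram is a union of segments, and by (b) there are $o(L)$ segments. ∎

### B. Truncated expansion

Fix a graph satisfying Lemma 3 for all the multiples of $L$ used below. Let $\mathbb E$ denote the average over signs, which is trivial for the ferromagnet. Put

$$m=AL,\qquad X^{[m]}=\sum_{H\subset G,\ |H|\le m}\widehat X(H).$$

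Call $X$ *tame* if two conditions hold for $|H|\le m$:

- $\widehat X$ is supported on $R$-diagrams, for a set $R$ of bounded size.
- $\widehat X(H)$ has an expansion as in Lemma 2, with $C=N^{o(1)}$.

By Lemmas 2 and 3, all quantities and all exact link correlations are tame. So are $1_{e\in K}$, $t_e1_{e\in K}$, $Z$ and

$$Z_e(K)=1_{e\in K}\sum_{F\subset K\text{ even}}\ \prod_{f\in F\triangle e}t_f .$$

The function $1/Z$ is also tame, since its weight factorizes over the $o(L)$ components of $H$.

**Lemma 4.** Let $X_1,\dots,X_p$ be tame, with $p$ fixed. Let $\mathcal T$ be a family of tuples $(H_1,\dots,H_p)$ of their diagrams, with $|H_i|\le m$, chosen independently of the signs. Then

$$\mathbb E\sup_{0\le s\le t}\Big|\sum_{\mathcal T}\prod_i\widehat X_i(H_i)\Big|^q\le N^{o(1)}\sum_U\theta^{|U|},\tag{5}$$

where $U$ ranges over the unions of all the diagrams in $q$ members of $\mathcal T$, not necessarily distinct.

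*Proof.* Expand each product by (3). A term has the form $x(s)\prod_eJ_e^{n_e}$, where $n=\sum_i(2\cdot1_{H_i}-1_{F_i})$ is positive exactly on $\bigcup H_i$. It satisfies $|x|,|x'|\le N^{o(1)}t^{\sum n_e}$.

For $q=1$, take absolute values. For $q=2$, use $\sup|f|^2\le2|f(0)|^2+2\int_0^t|f'|^2$. A pair of terms survives the sign average only if every $n_e+n'_e$ is even, and hence at least $2$ on $U$.

By Lemma 3(c), each $U$ arises at most $N^{o(1)}$ times. ∎

Let $\mathcal K$ be the set of cores of $G$ with more than $k$ loops.

**Proposition 5.** Fix $B$, and take $A$ large enough. Whp CA[k] is regular and, for every link $e$,

$$|\Delta_e-\Delta_e^{[m]}|\le N^{-B},\qquad\Delta_e^{[m]}=\sum_{e\in H\in\mathcal K,\ |H|\le m}\widehat\Delta_e(H).$$

*Proof.* Call a number *moderate* if it is $O(N^C)$ with $C$ depending only on $d$ and $k$. Call it *negligible* if it is $O(N^{-B'})$ with $B'\to\infty$ as $A\to\infty$.

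*Truncation respects polynomial identities.* The weight of $\prod X_i$ at $H$ is $\sum\prod\widehat X_i(H_i)$, summed over tuples with union $H$. Therefore $\prod X_i^{[m]}-(\prod X_i)^{[m]}$ involves only unions of more than $m$ links. By (5) and Lemma 3(c), its $q$-th moment is at most $N^{o(1)}(b\theta)^m$. The $q$-th moment of $X^{[m]}$ is at most $N^{o(1)}$.

Apply Markov's inequality and a union bound over the moderate number of quantities and equations. Whp, uniformly in $s$, every truncated quantity is moderate, and each polynomial identity used below holds for the truncations with negligible error.

*The algorithm.* Write the whole recursion as $X=\Psi(X,s)$, where $X$ lists the $C$'s, $M$'s and outputs of all calls. Let $Y(s)$ be the list of their truncations.

These equations are polynomial identities among tame functions of $K$, once the reciprocal denominators are used as variables. The same is true of the equations defining the reciprocals and the inverse Jacobians. Each identity has bounded degree and a bounded number of terms. It follows that:

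- At $Y$, all denominators have moderate reciprocals.
- The residual $Y-\Psi(Y,s)$ is negligible.
- At $Y$, each matrix $1-\partial\Phi/\partial M$ has a moderate right inverse up to negligible error, and hence a moderate inverse.

The matrix $\mathcal J=1-\partial\Psi/\partial X$ at $Y$ is block triangular with at most $3k+3$ layers. Its diagonal blocks are identities or the matrices just mentioned, so $\mathcal J^{-1}$ is moderate. The second derivatives of $\Psi$ are moderate on a ball of radius $N^{-C}$ around $Y$.

Consequently $X\mapsto X-\mathcal J^{-1}(X-\Psi(X,s))$ is a contraction of a ball of negligible radius around $Y(s)$, uniformly in $s$. Its fixed point is continuous in $s$, with nonzero denominators and invertible Jacobians. This proves regularity, and shows that the outputs differ negligibly from their truncations.

*The exact correlations.* We have $\mathbb E|Z-Z^{[m]}|^q\le\sum\theta^{|F|}$, summed over even $F$ with $|F|>m$. This is negligible by Lemma 3(d) with $\theta<\lambda<1/b$. The same holds for $Z_e$.

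Hence $Z\cdot(1/Z)^{[m]}-1$ and $Z_e\cdot(1/Z)^{[m]}-(Z_e/Z)^{[m]}$ are negligible. Since $Z_e/Z=\langle\sigma_i\sigma_j\rangle$ is bounded by one, it differs negligibly from its truncation.

*The support.* If $e$ is a bridge of $K$, its exact correlation is $t_e$. So is its estimate, by Lemma 1(a) and because $M=0$ in zero field. Thus $\widehat\Delta_e$ is supported on cores containing $e$. By Lemma 1(d), it vanishes on those with at most $k$ loops. ∎

## V. Chains of loops

The lower bounds need a diagram whose weight does not vanish at leading order. A *chain* $\Gamma$ consists of $k+1$ disjoint cycles of length $\ell$, with consecutive cycles joined by one link. On each inner cycle the two junctions are at distance $\lfloor\ell/2\rfloor$. Let $w_0,\dots,w_k$ be the products of the weights around the cycles.

By Lemma 1(d), $\widehat\Delta_e(\Gamma)=\Delta_e(\Gamma)$.

### A. The error on a chain

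**Lemma 6.** As $\ell\to\infty$, a link on an end cycle, at distance at least $\sqrt\ell$ from any junction, has

$$J_e\Delta_e(\Gamma)=-(1+o(1))\,(t^{-1}-t)(-2t^2)^k\,w_0\cdots w_k.\tag{6}$$

The sum of $J_e\Delta_e(\Gamma)$ over all links is asymptotic to $2\ell$ times this value, or $\ell$ times if $k=0$.

*Proof.* Let $T_r$ consist of a path from $u$ to $v$ through a node $p$, together with a link $pp'$ from which hangs a chain of $r+1$ cycles. All its segments except the joining links have diverging length. Let $y$ and $y'$ be the products of the weights from $u$ to $p$ and from $p$ to $v$.

Clamp $\sigma_u=1$. The exact magnetization of $v$ is $yy'$. Write its CA[r] estimate as $yy'(1+\varepsilon_r)$.

By (2), only the cumulants at nodes of degree three matter. Those at $p$ vanish. At a junction other than $p'$, the two neighbours on the cycle lie in a cavity component with at most $r-1$ loops, so their cumulant is exact.

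The only wrong cumulant is therefore that of the two cycle neighbours $j,l$ of $p'$. Let $C$ be its true value. Then $t_{p'j}t_{p'l}C=w$, the weight of the first cycle. Removing $p'$ leaves a field-free copy of $T_{r-1}$. By spin-flip symmetry, the error on $C$ is $\xi=C\varepsilon_{r-1}$. This also covers $r=0$, where the cumulant is dropped, if we set $\varepsilon_{-1}=-1$.

Now treat $\xi$ as a free parameter, and contract the long segments as in Lemma 2. At $z=\xi=0$ the system is a forest, so the solution is analytic in $(z,\xi)$. The error at $v$ vanishes if any of $\xi,y,y'$ vanishes. It therefore equals $\xi yy'(c+o(1))$, where $c$ can be computed to first order with all cycles cut.

With the cycles cut, $M_p^{(p')}=y$ and $[\sigma_j]_{j\setminus p'}=0$. To first order in $\xi$, equation (1) gives

$$M_j^{(p')}=-t_{pp'}t_{p'l}\,y\xi,\qquad M_l^{(p')}=-t_{pp'}t_{p'j}\,y\xi,\qquad M_{p'}^{(p)}=-2t_{pp'}t_{p'j}t_{p'l}\,y\xi .$$

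To first order in $y$, the magnetization sent from $p$ towards $v$ is $y+t_{pp'}M_{p'}^{(p)}$. Hence $c=-2t^2t_{p'j}t_{p'l}$, and

$$\varepsilon_r=-(1+o(1))\,2t^2w\,\varepsilon_{r-1}.\tag{7}$$

Return to $\Gamma$. At a node $i$ with only two neighbours $j,l$, the estimate of $J_{ij}\langle\sigma_i\sigma_j\rangle$ is

$$\frac{t+\tilde w/t}{1+\tilde w},\qquad\tilde w=t_{ij}t_{il}C_{jl}^{(i)}.$$

If $i$ lies on the first cycle, far from the junction, its removal leaves $T_{k-1}$. Then $\tilde w=w_0(1+\varepsilon_{k-1})$, and (7) gives (6). The last cycle is symmetric.

If $i$ lies on an inner cycle, its removal leaves $k$ cycles in two chains hanging from a path. Removing a junction on one of these cycles destroys that cycle and separates off another. All relevant cumulants are therefore exact, and the error is zero.

The remaining $O(\sqrt\ell)$ links each have error $O(t^{|\Gamma|})$, by Lemma 2. ∎

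### B. Chains in the random graph

Fix $0<\gamma<1$, and put

$$\ell=\Big\lceil\frac{k+\gamma}{k+1}L\Big\rceil,\qquad\eta=\frac{1-\gamma}{k+1}.$$

Then $t^{|\Gamma|}=N^{-a(k+\gamma)+o(1)}$. A chain has $O(\ell)$ automorphisms, so the expected number of chains is $b^{(k+1)\ell}N^{-k+o(1)}=N^{\gamma+o(1)}$.

**Lemma 7.** Condition on the presence of a given chain $\Gamma$. For $n=O(L)$, the expected number of $U\in\mathcal K\setminus\{\Gamma\}$ that have $n$ links and share a node with $\Gamma$ is at most $b^{n-|\Gamma|}N^{-\eta+o(1)}$.

*Proof.* No proper subgraph of $\Gamma$ lies in $\mathcal K$. So $U\cup\Gamma$ arises from $\Gamma$ by adding $j\ge1$ ears.

The cyclomatic number $c$ satisfies $c(U\cup\Gamma)+c(U\cap\Gamma)\ge c(U)+c(\Gamma)$. Hence $U$ contains at least $k+1-j$ of the cycles of $\Gamma$, and the ears have total length at most $n-(k+1-j)\ell$. Given the union, there are at most $8^{k+1+j}$ choices of $U$. By (4), the expectation is at most

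$$Cb^{\,n-(k+1)\ell}\sum_{j\ge1}\big(CL^3b^\ell/N\big)^j ,$$

and $b^\ell/N=O(N^{-\eta})$. ∎

Take $n=|\Gamma|$. Given one chain, the expected number of others that overlap it is $o(1)$. The probability of each disjoint chain changes by a factor $1+o(1)$. By Chebyshev's inequality, the number of chains divided by its mean tends to $1$ in mean square.

The same holds for the number of *positive* chains, those with $w_0\cdots w_k>0$.

## VI. Results: scaling of the error with $N$

**Theorem.** Fix $d\ge3$, $k\ge0$ and $\beta>0$. Assume $(d-1)\tanh\beta<1$ for the ferromagnet, or $(d-1)\tanh^2\beta<1$ for the spin glass. Whp CA[k] is regular, and the following hold.

(i) The error on the energy per link is

$$\frac1{|G|}\Big|\sum_eJ_e\Delta_e\Big|=N^{-1-ka+o(1)}.$$

(ii) For fixed $\epsilon>0$, uniformly in $1\le r\le N^{1-\epsilon}$, the $r$-th largest $|\Delta_e|$ is $(rN^k)^{-a}N^{o(1)}$. The upper bound holds for all $r$.

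*Proof.* Apply Proposition 5 with $B>1+a(k+2)$ and $A>k+2$. It then suffices to study $\Delta_e^{[m]}$. By Lemma 3(a), for every fixed real $\gamma$,

$$\Sigma_\gamma:=\sum_{U\in\mathcal K,\ (k+\gamma)L<|U|\le2m}\theta^{|U|}\ \le\ N^{\gamma-qa(k+\gamma)+o(1)}.\tag{8}$$

**Upper bound in (ii).** At most $N^{\gamma+o(1)}$ links lie on members of $\mathcal K$ of size at most $(k+\gamma)L$. For the other links, (5) gives $\sum_e\mathbb E|\Delta_e^{[m]}|^q\le N^{o(1)}\Sigma_\gamma$.

By (8) and Markov's inequality, whp at most $N^{\gamma+o(1)}$ links have $|\Delta_e^{[m]}|>N^{-a(k+\gamma)}$. For $\gamma<0$ there are none.

**Lower bound in (ii).** Let $0<\gamma<1$. Call a chain $\Gamma$ *isolated* if

$$\sum_U\theta^{|U|}\le\theta^{|\Gamma|}N^{-\eta/2},$$

where the sum is over the other members of $\mathcal K$ that meet $\Gamma$ and have at most $2m$ links. Isolated chains are disjoint.

By Lemma 7, given $\Gamma$, whp no such $U$ has $|U|\le|\Gamma|$. The larger ones contribute at most $\theta^{|\Gamma|}N^{-\eta+o(1)}$ in expectation, because $b\theta<1$. Hence whp almost all of the $N^{\gamma+o(1)}$ chains are isolated.

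In each isolated chain choose a link $e$ satisfying (6). By (5),

$$\mathbb E\big|\Delta_e^{[m]}-\Delta_e(\Gamma)\big|^q\le t^{q|\Gamma|}N^{-\eta/2+o(1)}.$$

So whp almost all the chosen links have error $N^{-a(k+\gamma)+o(1)}$.

The ranked errors decrease with $r$. Applying the two bounds on a fine finite grid of values of $\gamma$ therefore proves (ii).

**Upper bound in (i).** Put $\delta(H)=\sum_{e\in H}J_e\widehat\Delta_e(H)$. These are the weights of a tame function with no roots. The union of two members of $\mathcal K$ is either a member of $\mathcal K$ or a disjoint union. Thus (5) gives

$$\mathbb E\,\Big|\sum_{H\in\mathcal K,\ (k+\gamma')L<|H|\le m}\delta(H)\Big|^q\le N^{o(1)}\big(\Sigma_{\gamma'}+\Sigma_{\gamma'}^2\big).\tag{9}$$

For $\gamma'<0$, whp this is the entire sum, by Lemma 3(a). Letting $\gamma'\uparrow0$ bounds it by $N^{-ka+o(1)}$.

**Lower bound in (i).** We must exclude cancellations between diagrams. Fix $\gamma'=1/(2k+2)$, and take any $\gamma>0$ with $a\gamma<\gamma'(a-1/q)$.

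Call $H\in\mathcal K$ *small* if $|H|\le(k+\gamma')L$. By (8) and (9), whp the diagrams that are not small contribute $o(t^{|\Gamma|})$, where $\Gamma$ is a chain with parameter $\gamma$. Let $S(G)$ be the sum of $\delta(H)$ over the small ones. We extend $S$ to the configuration model by setting undefined terms to zero.

Choose a potential chain $\Gamma$ uniformly, as a set of pairs of half-edges. Let $G$ be an independent sample. Let $G^+$ be a sample conditioned to contain $\Gamma$ as a positive chain. The density of the law of $G^+$ with respect to that of $G$ is the number of positive chains divided by its mean. By Section V B, the total variation distance between the two laws tends to zero.

We now couple the two samples.

- From $G$, delete the links using half-edges of $\Gamma$. Whp these are $2|\Gamma|$ distinct links.
- From $G^+$, delete $\Gamma$ and $|\Gamma|$ other links chosen uniformly.

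Both operations leave a uniform partial matching of the other half-edges, with $2|\Gamma|$ of them unmatched. So we can arrange that whp the two remainders coincide, signs included.

In both samples, whp the small members of $\mathcal K$ cover at most $N^{\gamma'+o(1)}$ links. The $O(L)$ links deleted at uniformly random positions miss them whp. By Lemma 7, whp $\Gamma$ meets no other small member in $G^+$, because $\gamma+\eta\ge1/(k+1)>\gamma'$. Hence whp

$$S(G^+)=S(G)+\delta(\Gamma).$$

By Lemma 6, $\delta(\Gamma)$ has a deterministic sign, say positive, and exceeds $2t^{|\Gamma|}$ in modulus. Therefore

$$P\big(S(G)\le t^{|\Gamma|}\big)=P\big(S(G^+)\le t^{|\Gamma|}\big)+o(1)\le P\big(S(G)<-t^{|\Gamma|}\big)+o(1).$$

So whp $|S(G)|>t^{|\Gamma|}=N^{-a(k+\gamma)+o(1)}$. Letting $\gamma\downarrow0$ completes the proof. ∎

## VII. Discussion

For $k\ge1$, the exponent $k+1$ is correct on a typical sample only when $(d-1)\tanh\beta=1$.

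At higher temperatures the algorithm is more accurate than predicted. At $d=3$ and $\beta=0.3$, the values simulated in [2], the exponents for $k=0,1,2$ are $1$, $2.78$ and $4.56$ in both models. As $N\to\infty$, they govern the arithmetic and the geometric mean of the absolute error over any fixed number of samples.

In the spin glass with

$$\frac1{d-1}<\tanh\beta<\frac1{\sqrt{d-1}},$$

BP still has energy error $N^{-1+o(1)}$, and each further order gains more than $N^{-1/2}$. Yet for every $k\ge1$ the error exceeds $N^{-k-1}$ by a power of $N$. The bound proposed in [2] therefore fails there, both whp and for the mean absolute error. This does not contradict a $1/N$ expansion of the signed disorder average.

Summing (ii) over the ranks gives all moments. For every fixed $p>0$,

$$\Big(\frac1{|G|}\sum_e|\Delta_e|^p\Big)^{1/p}=N^{-ka-\min(a,\,1/p)+o(1)}.$$

In particular, the root mean square link error is $N^{-ka-1/2+o(1)}$.

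Our results concern the solution connected to infinite temperature. We do not prove that a particular update schedule converges to it. We also do not treat external fields, or the lower bound in (ii) at ranks proportional to $N$.

## VIII. Relation with other approaches

The closest antecedent is in [1], which derives heuristically a power-law tail for the correlation between two random spins of a diluted spin glass. Transposed to our setting, its index is $1/a$. Part (ii) proves that this index governs the error of the algorithm at every order, and identifies the scale $N^{-ka}$.

For a related algorithm, Mooij and Kappen [4] observed that one correction roughly squares the error of BP. For CA[k], part (ii) gives the $(k+1)$-th power of the BP error in the limit $\log r/\log N\to1$.

The $1/N$ correction computed in [5] concerns the disorder average. The loop series [6] applies to a given sample, and its cluster form has rigorous truncation bounds under a hypothesis of loop decay [7]. Zero-freeness yields polynomial algorithms for the antiferromagnet on random regular graphs up to the Kesten–Stigum threshold [8, 9]. These are upper bounds for other algorithms. We know of no earlier determination of the single-sample error exponent of CA[k] for any $k\ge1$.

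Several of our tools are classical. Inclusion–exclusion over subgraphs is the linked-cluster method. The use of sign orthogonality in Lemma 4 follows Aizenman, Lebowitz and Ruelle [10]. Lemma 7 adapts the second moment method for strictly balanced subgraphs [3] to subgraphs of logarithmic size, and $G^+$ is the usual size-biased planting.

## Appendix A: The cavity equations on a single loop

We prove regularity on a graph whose degrees are at most $d$, whose weights lie in $\{0,\pm s\}$ with $s^2\le1/b$, and whose nonzero links form components with at most one loop.

Zero links and hanging trees contribute triangular blocks with unit diagonal to the Jacobian. It therefore suffices to treat a cycle. Let $\tau_i$ be the hyperbolic tangent of the field at its node $i$, including the field sent by hanging trees. For $d=3$ this field arrives through one link, so $|\tau_i|\le s$.

At order zero, the update of the cavity fields along the cycle is a contraction with factor $s$. Its fixed point is therefore unique, nondegenerate and analytic in $s$.

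At higher orders the cumulants are exact, as in Lemma 1(d). So the true cavity magnetizations solve (1) for all $s$, with positive denominators. It remains to check the Jacobian at this solution.

Put $x_i=M_{i-1}^{(i)}$, $y_i=M_{i+1}^{(i)}$, $t_i=t_{i,i+1}$ and $C_i=C_{i-1,i+1}^{(i)}$. The unknown $y_i$ enters $\Phi$ in two places. It enters the equation for $y_{i-1}$ through

$$g=\frac{\tau_i+t_iy_i}{1+\tau_it_iy_i},$$

and the equation for $x_i$ through $-\tau_it_iC_i/(1+\tau_it_iy_i)$. Measure the variation of each unknown $M$ in units of $\sqrt{1-M^2}$. We bound the two entries in the column of $y_i$.

**First entry.** Since $s^2\le1/2$, its modulus is

$$s\,\frac{\sqrt{1-y_i^2}}{1-s^2y_i^2}\,\frac{1-g^2}{\sqrt{1-y_{i-1}^2}}\ \le\ s\,\frac{1-g^2}{\sqrt{1-y_{i-1}^2}}.$$

Here $g$ is the magnetization of $i$ without the link $(i-1,i)$, and $y_{i-1}$ is its magnetization without the node $i-1$. Removing that node changes the field on $i-2$ by $\operatorname{atanh}(s|\tau_{i-1}|)$ in modulus.

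A change of size $D$ passes through a link as a change $D'\le2\operatorname{atanh}(s\tanh(D/2))$. This holds because the derivative of $h\mapsto\operatorname{atanh}(s\tanh h)$ is even and decreases in $|h|$. It follows that $\sinh D'\le s\sinh D$. At least one link separates $i-2$ from $i$, so the change $D$ at $i$ satisfies

$$\sinh^2D\le\frac{s^4\tau_{i-1}^2}{1-s^2\tau_{i-1}^2}.$$

By the addition formula for $\cosh$ and the Cauchy–Schwarz inequality,

$$\frac{1-g^2}{\sqrt{1-y_{i-1}^2}}\le\sqrt{1-g^2}\,\cosh D+|g|\sinh D\le\sqrt{1+2\sinh^2D}.$$

So the first entry is at most $f_-$, where

$$f_\pm=s\Big(1+\frac{2s^4\tau_{i\pm1}^2}{1-s^2\tau_{i\pm1}^2}\Big)^{1/2}.$$

**Second entry.** Let $\rho=C_i/\sqrt{(1-x_i^2)(1-y_i^2)}$. The modulus of the entry is

$$|\rho|\,s^2\tau_i^2\,\frac{1-y_i^2}{(1+\tau_it_iy_i)^2}\ \le\ |\rho|\,\frac{s^2\tau_i^2}{1-s^2\tau_i^2}.$$

Correlation coefficients multiply along a path of binary spins. A link with cavity magnetizations $\mu,\mu'$ has coefficient $\pm s\,\chi(\mu)\chi(\mu')$, where

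$$\chi(\mu)^2=\frac{1-\mu^2}{1-s^2\mu^2}\le1 .$$

With $\chi_\pm=\chi(\tau_{i\pm1})$, the second entry is therefore at most

$$\kappa=s\,\chi_-\chi_+\,\frac{s^2\tau_i^2}{1-s^2\tau_i^2}.$$

By symmetry, the entries in the column of $x_i$ are at most $f_+$ and $\kappa$.

**Conclusion.** Suppose that $1-\partial\Phi/\partial M$ has a left null vector. Normalize its largest modulus to $1$, attained say at $y_i$. Its entry at $x_i$ is then at most $f_++\kappa$ in modulus, and so

$$1\le f_-+\kappa(f_++\kappa).\tag{10}$$

All these bounds increase with $s$.

For $d\ge4$, take $s^2=1/3$. Then $f_\pm\le2/3$ and $\kappa\le1/(2\sqrt3)<1/3$, which contradicts (10).

For $d=3$, take $s^2=1/2$ and use $\tau^2\le1/2$. Then

$$\tfrac23\le\chi_\pm^2\le1,\qquad f_\pm^2=1-\tfrac12\chi_\pm^2,\qquad\kappa\le\frac{\chi_-\chi_+}{3\sqrt2},\qquad f_+\chi_+\le\frac1{\sqrt2}.$$

The right side of (10) is thus at most $\sqrt{1-\chi_-^2/2}+\tfrac29\chi_-$. This decreases in $\chi_-$ on the allowed range, so it is at most

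$$\tfrac{11}9\sqrt{\tfrac23}=\sqrt{\tfrac{242}{243}}<1,$$

again a contradiction. ∎
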